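# Stratified Stochastic Gradient Descent Without Moment Conditions on the Regeneration Cycles

Claude

*Autonomous unpublished manuscript*

Stratified stochastic gradient descent (SSGD) minimizes a weighted sum of losses by working on one of them at a time. Gemulla, Haas, Nijkamp, and Sismanis proved convergence for step sizes $O(n^{-\alpha})$, $1/2<\alpha\le1$, when the strata are selected by a regenerative process whose cycle length has a finite moment of order $1/\alpha$. We remove the moment condition. For every cycle-length distribution we give an explicit class of deterministic step sizes. SSGD converges almost surely throughout this class if and only if the *expected* fraction of steps spent on each stratum tends to its weight; the observed fractions need not converge. The step-size condition is sharp: for single-stratum cycles with a power tail of index less than one, the critical step size is $1/(n\log\log n)$. For step sizes $n^{-\alpha}$, $0<\alpha\le1$, we give an integral test that is necessary and sufficient for every regenerative sequence, whether or not its mean cycle length is finite.

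## 1. Introduction

SSGD was introduced by Gemulla et al. [8] as the basis of a distributed algorithm for matrix factorization. It minimizes $L=w_1L_1+\cdots+w_qL_q$ by taking, at time $n$, a step of size $\epsilon_n$ along a noisy negative gradient of a single stratum loss $L_{\gamma_n}$.

Theorems 1 and 2 of [8] together guarantee convergence when $\{\gamma_n\}$ consists of i.i.d. cycles with the correct expected composition. They require slowly changing step sizes $\epsilon_n=O(n^{-\alpha})$ with $\alpha\in(1/2,1]$, and a cycle length $\tau$ with $\mathrm E[\tau^{1/\alpha}]<\infty$. The proof uses a strong law for the frequencies with which the strata are visited. When $\mathrm E[\tau]=\infty$ there may be no such law, since one cycle can last longer than all earlier cycles together.

We show that SSGD does not need a strong law. The key idea is to divide time into blocks over which the elapsed time at least doubles and the tail of $\tau$ at least halves. Whatever the distribution of $\tau$, the number of further blocks reached by a cycle in progress has a geometric tail. If each block receives a small total step size, an exponential supermartingale becomes available even though $\tau$ may have no moments.

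This paper makes three contributions.

1. We prove convergence for arbitrary cycle lengths, with step sizes matched to the blocks. The only hypothesis on the cycles is that the expected visit frequencies tend to the weights, and this hypothesis is necessary (Theorem 2).
2. We show that our step-size condition is sharp for a broad class of heavy-tailed schemes (Theorem 3 and Corollary 1).
3. For polynomial step sizes, we characterize all regenerative sequences for which SSGD converges (Theorem 4). This contains the guarantee of [8], and also covers $\alpha\le1/2$ and infinite mean cycle lengths.

Sec. 2 gives an example and reviews earlier results. Sec. 3 reduces convergence to a property of the stratum sequence. Sec. 4 treats step sizes matched to the blocks, Sec. 5 treats polynomial step sizes, and Sec. 6 concludes.

## 2. Example and Prior Work

Take two strata of weight $1/2$, and let a simple random walk choose between them. We use stratum 1 during the positive excursions of the walk and stratum 2 during the negative ones. The excursions are i.i.d. cycles with $\Pr[\tau>x]\asymp x^{-1/2}$. Each step uses each stratum with probability $1/2$, but the observed fraction of steps on stratum 1 follows the arcsine law and does not converge.

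Our results show that SSGD can fail under this scheme for every choice $\epsilon_n=n^{-\alpha}$, $0<\alpha\le 1$, and even for $\epsilon_n=1/(n\log\log n)$. It converges for all nonincreasing, nonsummable step sizes that are $o(1/(n\log\log n))$.

The reduction of convergence to a condition on weighted noise sums is due to Kushner and Clark [11]; see also [4, 12]. Wang et al. [18] showed that this condition is also necessary under suitable assumptions. Our Theorem 1 is a version of these results and is not new. The issue is to decide when the condition holds.

For martingale noise, the trade-off between moments and step sizes is studied by Benaïm [4] and Nguyen et al. [16]. Karandikar et al. [10] allow noise whose magnitude may have no variance or mean. In our problem the stratum noise is bounded, and the difficulty comes from its dependence.

For dependent data, Lauand and Meyn [14] treat all $\alpha\in(0,1)$ under a drift condition that implies geometric ergodicity. Liu et al. [15] work under a strong law of large numbers, and Alacaoglu and Lyu [2] assume mixing. Powell and Lyu [17] avoid mixing assumptions for a different algorithm, but require bounded expected return times. The example above satisfies none of these hypotheses.

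Several of our tools are classical. The use of logarithmic averages to smooth out arcsine-type fluctuations goes back to Lévy and to Erdős and Hunt [6]; see [1] for an ergodic-theoretic form. Our supermartingale is a time-dependent form of Lundberg's ruin bound [3]. When $\mathrm E[\tau]<\infty$, Sec. 5 is close to known results on delayed sums [13] and bounded mixing sequences [5]. For infinite means we build on Erickson [7], and we use a splitting argument in the style of Hoffmann-Jørgensen [9].

## 3. Stratified SGD

### 3.1. Preliminaries

Let $L=\sum_{s=1}^qw_sL_s$, where $q\ge2$, $w_s>0$, and $\sum_s w_s=1$. Starting from $\theta_0\in H$, SSGD computes
$$\theta_{n+1}=\Pi_H\big[\theta_n-\epsilon_n\big(L'_{\gamma_n}(\theta_n)+e_n\big)\big],$$
where $\Pi_H$ is the projection onto $H$ and $e_n$ is the error in the gradient estimate.

**Condition 1.** *The set $H\subset\mathbb R^p$ is a compact hyperrectangle with nonempty interior, and each $L_s$ is continuously differentiable near $H$.*

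In [8], continuity is stated for $L'$ only. We assume it for each $L_s'$, as does the averaging theorem of [12] on which [8] relies.

**Condition 2.** *The step sizes are deterministic and positive, with $\epsilon_n\to0$ and $\sum\epsilon_n=\infty$.*

Set $t_n=\sum_{i<n}\epsilon_i$, and call $t_m-t_n$ the *mass* of the integer interval $[n,m)$. A sequence $\{y_n\}$ *averages out* if
$$\lim_{n\to\infty}\ \sup\Big\{\Big|\sum_{i\in J}\epsilon_iy_i\Big| : J\subset[n,\infty)\text{ is an interval of mass at most }1\Big\}=0. \tag{1}$$

**Condition 3.** *The errors $\{e_n\}$ average out almost surely.*

This holds for martingale differences with $\sup_n\mathrm E|e_n|^r<\infty$ and $\sum\epsilon_n^{1+r/2}<\infty$ for some $r\ge2$ [4, Prop. 4.2]. The case $r=2$ is the setting of [8]. Conditions 1–3 are in force throughout.

### 3.2. Convergence of SSGD

Put $\xi_n(s)=I_{\gamma_n=s}-w_s$. We say that *the strata average out* if $\{\xi_n(s)\}$ does so for every $s$. Since $\sum_s\xi_n(s)=0$, it suffices to bound the sums in (1) from above for every $s$. We omit $s$ when it is fixed.

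The projected ODE is $\dot\theta\in-L'(\theta)-\mathcal N_H(\theta)$, where $\mathcal N_H$ is the normal cone. Its equilibria are the *stationary points* of $L$ on $H$. Define $\theta(t)=\theta_n$ for $t_n\le t<t_{n+1}$.

**Theorem 1.** *The following statements hold almost surely.*

*(a) Suppose that the strata average out. Then every sequence of shifted paths $\theta(t_{n_j}+\cdot)$, $n_j\to\infty$, has a subsequence that converges locally uniformly to a solution of the projected ODE on $\mathbb R$. If the set of stationary values of $L$ has empty interior, then $L(\theta_n)$ converges and every limit point of $\{\theta_n\}$ is stationary.*

*(b) If $\theta_n$ converges to an interior stationary point at which $L_1',\dots,L_q'$ are affinely independent, then the strata average out.*

The proof is in Appendix A. The first assertion of (a) yields convergence to the limit set of the ODE, the conclusion of [8, Th. 1]. The hypothesis on stationary values holds whenever $L$ is $C^p$, by Sard's theorem on each face of $H$.

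Part (b) applies to $L_s(\theta)=|\theta-u_s|^2$ on $[-1,2]^q$, where $u_s$ is the $s$th unit vector. The only stationary point is then $(w_1,\dots,w_q)$. Thus *SSGD converges for all losses exactly when the strata average out*.

### 3.3. Regenerative Stratum Sequences

From now on, $\{\gamma_n\}$ is a concatenation of i.i.d. finite, nonempty cycles, which start at times $0=\beta(0)<\beta(1)<\cdots$. Write $\tau=\beta(1)$. By the Hewitt–Savage law, the strata average out with probability zero or one.

Define
$$\bar F(x)=\Pr[\tau>x],\qquad M(x)=\mathrm E[\tau\wedge x],\qquad V(x)=x/M(x),$$
with $V(0)=0$. Both $M$ and $V$ are nondecreasing, so $M(cx)\le cM(x)$ and $V(cx)\le cV(x)$ for $c\ge1$. The next lemma is essentially contained in [7].

**Lemma 1.** *Let $\rho$ be a nonnegative integer-valued function of a cycle, with value $\rho_k$ on the $k$th cycle. Then $\rho_{k+1}\le\beta(k)$ for all large $k$, almost surely, if and only if $\mathrm E[V(\rho)]<\infty$.*

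*Proof.* Let $U(x)=\sum_{k\ge0}\Pr[\beta(k)<x]$. The lengths of the cycles that start before $x$, each truncated at $x$, have a sum in $[x,2x]$. Wald's identity gives $V\le U\le2V$. Since $\sum_k\Pr[\rho_{k+1}>\beta(k)]=\mathrm E[U(\rho)]$, sufficiency follows from the Borel–Cantelli lemma.

Now suppose that $\mathrm E[U(\rho)]=\infty$. Put $g(b)=\Pr[\rho>b]$ and $Z_n=\sum_{k<n}g(\beta(k))$, so that $\mathrm E[Z_n]\to\infty$. For $l\ge k$ we have $g(\beta(l))\le g(\beta(l)-\beta(k))$, and hence $\mathrm E[Z_n^2]\le2(\mathrm E[Z_n])^2$. By the Paley–Zygmund inequality, $Z_n\to\infty$ with probability at least $1/8$. On that event, the conditional Borel–Cantelli lemma gives $\rho_{k+1}>\beta(k)$ infinitely often. □

## 4. Conditions for Stratum Selection

### 4.1. Arbitrary Cycle Lengths

Define integers $N_0=0$ and
$$N_{k+1}=\min\big\{N>2N_k:\ \bar F(N)\le\bar F(N_k)/2\big\}.$$
We call $[N_k,N_{k+1})$ the $k$th *block* and denote its mass by $\eta_k$.

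**Condition 4.** *The step sizes are nonincreasing, and $\eta_k\log(\eta_0+\cdots+\eta_k)\to0$.*

Such step sizes exist for every distribution of $\tau$. For example, take $\epsilon_n=1/(N_{k+1}\sqrt{k+1})$ on block $k$. Since $N_k\ge2^k-1$, Condition 4 implies $\epsilon_n\le t_n/n=O(n^{-1}\log n)$. The steps are therefore square summable, and the noise assumptions of [8] suffice for Condition 3.

**Theorem 2.** *For any regenerative stratum sequence, the following are equivalent.*

*(i) For each $s$, $\ n^{-1}\sum_{i<n}\Pr[\gamma_i=s]\to w_s$.*

*(ii) For each $s$, the truncated mean $\mu_s(x)=\mathrm E\big[\sum_{i<\tau\wedge x}\xi_i(s)\big]$ is $o(M(x))$ as $x\to\infty$ through the integers.*

*(iii) For all step sizes satisfying Conditions 2 and 4, the strata average out almost surely.*

When $\mathrm E[\tau]<\infty$, statement (ii) says that $X(s)=\sum_{i<\tau}\xi_i(s)$ has mean zero, which is the balance hypothesis of [8]. Thus the truncated form of that hypothesis suffices on its own.

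*Proof that (i) implies (ii).* Put $\Gamma(n)=\sum_{i<n}\mathrm E[\xi_i]$, with $\Gamma(n)=0$ for $n\le0$. By assumption, $\Gamma(n)=o(n)$. Conditioning on the first cycle gives $\Gamma(n)=\mu(n)+\mathrm E[\Gamma(n-\tau)]$. Summing over $n$ yields
$$\sum_{n=1}^x\mu(n)=\sum_{i<x}\bar F(i)\,\Gamma(x-i)=o\big(xM(x)\big).$$
Fix $c\in(0,1)$ and let $y=\lceil(1+c)x\rceil$. The average of $\mu(n)$ over $x<n\le y$ is then $o(M(x))$. For these $n$,
$$|\mu(n)-\mu(x)|\le M(y)-M(x)\le(y/x-1)M(x).$$
Hence $\limsup|\mu(x)|/M(x)\le c$, and $c$ is arbitrary.

*Proof that (ii) implies (iii).* Put $\eta^*(n)=\sup\{\eta_k:N_{k+1}>n\}$. Condition 4 gives
$$\eta^*(n)\log t_n\to0. \tag{2}$$

*Step 1: the remaining mass of a cycle.* We claim that, for integers $b,i\ge0$ with $b+i\ge n$ and real $y\ge0$,
$$\Pr\big[\tau>i,\ t_{b+\tau}-t_{b+i}>y\,\eta^*(n)\big]\le2^{3-y}\,\bar F(i). \tag{3}$$
We may assume $y\ge2$. Let $b+i$ lie in block $k$, and put $j=\lfloor y\rfloor-2$. If $\tau\le N_{k+1+j}$, then $b+\tau<N_{k+2+j}$. The interval $[b+i,b+\tau)$ then meets at most $j+2$ blocks, each of mass at most $\eta^*(n)$. So the probability in (3) is at most
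$$\bar F(N_{k+1+j})\le2^{-j}\bar F(N_{k+1})\le2^{-j}\bar F(i),$$
which proves the claim.

*Step 2: an exponential bound for one cycle.* Fix $s$ and $\delta\in(0,1]$. Choose an integer $x_0\ge1$ such that $|\mu(x)|\le\delta M(x)/2$ for $x>x_0$. Given $n$, put $\lambda=\delta/(336\,\eta^*(n))$. For $b\ge n$ define
$$D_b=\sum_{i<\tau}\epsilon_{b+i},\qquad Y_b=\sum_{i<\tau}\epsilon_{b+i}(\xi_i-\delta),\qquad r_b=x_0(\epsilon_b-\epsilon_{b+x_0}).$$
We show that
$$\mathrm E[e^{\lambda Y_b}]\le e^{\lambda r_b}. \tag{4}$$

By (3) with $i=0$, $\mathrm E[D_b]$ is finite. Write $\epsilon_{b+i}=\sum_{x>i}\Delta_x$, where $\Delta_x=\epsilon_{b+x-1}-\epsilon_{b+x}\ge0$. Fubini's theorem gives $\mathrm E[D_b]=\sum_{x\ge1}\Delta_xM(x)$. Since $|\mu(x)|\le x_0$ for $x\le x_0$, it also gives
$$\mathrm E[Y_b]=\sum_{x\ge1}\Delta_x\big(\mu(x)-\delta M(x)\big)\le r_b-\frac\delta2\,\mathrm E[D_b]. \tag{5}$$

Let $\phi(x)=e^x-1-x$. As $|Y_b|\le2D_b$, we have $e^{\lambda Y_b}\le1+\lambda Y_b+\phi(2\lambda D_b)$. Bounding an integral by an upper Riemann sum,
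$$\phi(2\lambda D_b)=2\lambda\int_0^{D_b}(e^{2\lambda u}-1)\,du\le2\lambda\sum_{i<\tau}\epsilon_{b+i}\big(e^{2\lambda(t_{b+\tau}-t_{b+i})}-1\big).$$
Put $\kappa=2\lambda\eta^*(n)=\delta/168$. By (3),
$$\mathrm E\big[e^{2\lambda(t_{b+\tau}-t_{b+i})}-1;\ \tau>i\big]\le\bar F(i)\int_0^\infty\kappa e^{\kappa y}2^{3-y}\,dy\le42\kappa\bar F(i)=\frac\delta4\bar F(i).$$
Hence $\mathrm E[\phi(2\lambda D_b)]\le\lambda\delta\,\mathrm E[D_b]/2$. Together with (5), this gives $\mathrm E[e^{\lambda Y_b}]\le1+\lambda r_b$, and (4) follows.

*Step 3: summing over cycles.* Let $n_j$ be the first index with $t_{n_j}\ge j\delta$, and let $b_j$ be the first regeneration time strictly after $n_j$. Apply Step 2 with $n=n_j$. By (4), the products of the factors $e^{\lambda(Y_b-r_b)}$ over the successive cycles from $b_j$ on, each evaluated at its starting time $b$, form a nonnegative supermartingale with initial value 1. For large $j$ we also have $\sum_{b\ge n_j}r_b\le x_0^2\epsilon_{n_j}\le\delta$. The maximal inequality then yields
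$$\Pr\Big[\sup_{k:\,\beta(k)\ge b_j}\ \sum_{b_j\le i<\beta(k)}\epsilon_i(\xi_i-\delta)>2\delta\Big]\le\exp\Big(-\frac{\delta^2}{336\,\eta^*(n_j)}\Big). \tag{6}$$
Conditioning on the starting time of the cycle that contains $n_j$ and using (3), we also get
$$\Pr[t_{b_j}-t_{n_j}>\delta]\le2^{3-\delta/\eta^*(n_j)}. \tag{7}$$
By (2), $\eta^*(n_j)\log j\to0$. Both bounds are therefore summable in $j$, and almost surely only finitely many of the events in (6) and (7) occur.

Now take a sufficiently late interval $[n,m)$ of mass at most 1. Put $j=\lfloor t_n/\delta\rfloor$ and $l=\lfloor t_m/\delta\rfloor$. Both $t_n$ and $t_{b_j}$ lie in $[t_{n_j},t_{n_j}+\delta]$, so $|t_n-t_{b_j}|\le\delta$. Likewise $|t_m-t_{b_l}|\le\delta$. Therefore
$$\sum_{n\le i<m}\epsilon_i\xi_i\le2\delta+\sum_{b_j\le i<b_l}\epsilon_i\xi_i\le4\delta+\delta(1+2\delta)\le7\delta.$$
Letting $\delta\to0$ along a sequence, for each $s$, proves (iii).

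*Proof that (iii) implies (i).* Suppose that (i) fails. Since $\sum_s\xi_i(s)=0$, there are a stratum $s$, a constant $c>0$, and positive integers $n_1<n_2<\cdots$ with $\Gamma(n_j)\ge cn_j$. We may assume that they lie in distinct blocks $k_1<k_2<\cdots$. Then $\sum_{l>j}N_{k_j+1}/n_l\le2$. Define the nonincreasing, nonsummable sequence
$$\epsilon_n=\sum_{l:\,n_l>n}\frac1{l\,n_l}.$$

The terms with $l>j$ contribute at most $2/j$ to the mass of $[0,N_{k_j+1})$. For $k_{j-1}<k\le k_j$ we thus have $\eta_k\le3/j$ and $\eta_0+\cdots+\eta_k\le j+2$. So Conditions 2 and 4 hold.

By (iii), $t_n^{-1}\sum_{i<n}\epsilon_i\xi_i\to0$ almost surely, and hence in expectation by bounded convergence. This contradicts
$$\sum_{i<n_j}\epsilon_i\mathrm E[\xi_i]\ge c\sum_{l\le j}\frac1l-\frac2j,\qquad t_{n_j}\le\sum_{l\le j}\frac1l+\frac2j.\qquad\square$$

### 4.2. Sharpness of the Step-Size Condition

Call the stratum sequence a *dwell scheme* if each cycle uses a single stratum, as in the example of Sec. 2.

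**Theorem 3.** *Consider a dwell scheme such that, for some constant $C$,*
$$M(x)\le Cx\bar F(x)\qquad\text{for all integers }x\ge1. \tag{8}$$
*If the step sizes are nonincreasing and the strata average out almost surely, then*
$$\Big(\min_{l\le k}\eta_l\Big)\log k\to0.$$

By Karamata's theorem, (8) holds for every regularly varying tail with index in $(-1,0]$. If in addition (i) holds and the $\eta_k$ are nonincreasing, Theorems 2 and 3 show that Condition 4 is necessary and sufficient.

*Proof.* A cycle on stratum $s$ has $\xi_i(s)=1-w_s>0$ throughout. Since the strata average out, the masses of successive cycles tend to zero. For $\delta>0$ let
$$\rho=\#\{b\ge0:\ t_{b+\tau}-t_b>\delta\}.$$
The set being counted is a finite initial segment of the nonnegative integers. Lemma 1 therefore gives $\mathrm E[V(\rho)]<\infty$ for every $\delta$.

By the definition of the blocks, either $N_{k+1}=2N_k+1$ or $\bar F(N_{k+1}-1)>\bar F(N_k)/2$. In both cases $M(N_{k+1})\ge N_{k+1}\bar F(N_k)/2$. With $c=1/(2C)\le1/2$, assumption (8) gives
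$$\bar F(N_{k+1})\ge c\bar F(N_k),\qquad V(N_k)\ge2c/\bar F(N_k)\qquad(k\ge1).$$

Suppose that $\min_{l\le r}\eta_l\ge\kappa/\log r$ for some $\kappa>0$ and infinitely many $r$. For such $r$, put
$$j=\Big\lceil\frac{\log r}{2\log(1/c)}\Big\rceil,\qquad\delta=\frac{\kappa}{4\log(1/c)}.$$
If $j<k\le r$ and $\tau>N_k$, a cycle of length $\tau$ started at $N_{k-j}$ covers blocks $k-j,\dots,k-1$. Its mass is at least $2\delta$, so $\rho>N_{k-j}$. Since $\Pr[N_k<\tau\le N_{k+1}]\ge\bar F(N_k)/2$,
$$\mathrm E[V(\rho)]\ge\sum_{k=j+1}^r\frac{c\,\bar F(N_k)}{\bar F(N_{k-j})}\ge(r-j)c^{j+1}\ge c^2\,\frac{r-j}{\sqrt r}.$$
The right side is unbounded, while $\delta$ does not depend on $r$. This is a contradiction. □

**Corollary 1.** *Consider a dwell scheme that satisfies (i) and has $\bar F(x)\asymp x^{-a}$ with $0<a<1$. Suppose that $\epsilon_n$ is nonincreasing and $n\epsilon_n$ is eventually monotone. Then the strata average out almost surely if and only if*
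$$n\,\epsilon_n\log\log n\to0.$$

*Proof.* For $k\ge1$, the ratios $N_{k+1}/N_k$ lie between 2 and a constant. Hence $\log\log n\sim\log k$ on block $k$. The stated limit gives $\eta_k=o(1/\log k)$, and Theorem 2 applies.

Conversely, $\eta_l\ge N_{l+1}\epsilon_{N_{l+1}}/2$. By eventual monotonicity, there is a $c>0$ such that $\min_{l\le k}\eta_l\ge c\min(1,n\epsilon_n)$ for all $n$ in block $k+1$. Now apply Theorem 3. □

Heavier tails are handled in the same way. If $\bar F(x)\sim1/\log x$, then $\log N_{k+1}\sim2\log N_k$, and the critical step size is $1/(n\log n\,\log\log\log n)$.

## 5. Polynomial Step Sizes

We now return to step sizes of the kind used in [8] and determine which regenerative sequences they tolerate.

**Condition 5.** *The step sizes are nonincreasing, and for some integer $K\ge2$,*
$$1/\epsilon_m\le K(1/\epsilon_n+m-n)\quad(m\ge n),\qquad\epsilon_{Kn}\le\epsilon_n/2\quad(n\ge1).$$

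This covers $\epsilon_n=c(n+1)^{-\alpha}$ for all $c>0$ and $\alpha\in(0,1]$.

### 5.1. An Integral Test

For a stratum $s$ and $\delta\in(0,1]$, put $A_\delta(n,m)=\sum_{n\le i<m}(\xi_i(s)-\delta)$ and
$$R_{s,\delta}=\#\big\{b\ge0:\ \epsilon_{b+i}\,A_\delta(i,j)>\delta\ \text{ for some }0\le i<j\le\tau\big\}.$$
This finite random variable depends only on the first cycle. The set being counted is an initial segment, so $R_{s,\delta}$ is the earliest starting time from which the cycle's excess visits to $s$ do little harm.

**Theorem 4.** *Under Condition 5, the strata average out almost surely if and only if both of the following hold:*

*(a) $\mathrm E[V(R_{s,\delta})]<\infty$ for all $s$ and all $\delta\in(0,1]$;*

*(b) either $\mathrm E[\tau]=\infty$, or $\mathrm E[X(s)]=0$ for all $s$.*

When the mean cycle length is infinite, no separate balance hypothesis is needed. The proof uses a deterministic reformulation of (1).

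**Lemma 2.** *Under Condition 5, the strata average out if and only if*
$$\sup_{m\ge n}\epsilon_mA_\delta(n,m)\to0\quad\text{for all }s,\delta, \tag{9}$$
*and also if and only if*
$$\sup_{m\ge n}\epsilon_nA_\delta(n,m)\to0\quad\text{for all }s,\delta. \tag{10}$$

*Proof.* Suppose that the strata average out, and let $\omega_n$ be the supremum in (1) for $\{\xi_i\}$. Take $n$ so large that $\epsilon_n\le1/2$ and $\omega_n\le\delta/2$. Any finite interval $J\subset[n,\infty)$ splits into pieces of mass in $[1/2,1]$ and a last piece of mass at most 1. Hence $\sum_{i\in J}\epsilon_i(\xi_i-\delta)\le\omega_n$. The weights $\epsilon_m/\epsilon_i$, $n\le i<m$, are nondecreasing and at most 1. Summation by parts gives $\epsilon_mA_\delta(n,m)\le\omega_n$, which proves (9).

Next assume (9), and put $c_n=\sup_{m\ge n}\epsilon_mA_{\delta/2}(n,m)$. Once $Kc_n\le\delta/2$,
$$A_\delta(n,m)\le Kc_n(1/\epsilon_n+m-n)-\delta(m-n)/2\le Kc_n/\epsilon_n.$$
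This proves (10).

Finally, summation by parts gives $\sum_{n\le i<m}\epsilon_i(\xi_i-\delta)\le\epsilon_n\sup_{l\ge n}A_\delta(n,l)$. Under (10), the sums in (1) are therefore at most $\delta+o(1)$ for every $s$ and $\delta$. □

*Proof of Theorem 4.* Suppose first that the strata average out. By (10), the value of $R_{s,\delta}$ on cycle $k+1$ is eventually at most $\beta(k)$. Lemma 1 gives (a). Also $\sup_mA_\delta(0,m)<\infty$. If $\mathrm E[\tau]<\infty$, the strong law then gives $\mathrm E[X(s)]\le\delta\mathrm E[\tau]$ for all $s$ and $\delta$. Since $\sum_sX(s)=0$, (b) follows.

Conversely, assume (a) and (b), and fix $s$ and $\delta$. The sequence $S_k=A_\delta(0,\beta(k))$ is a random walk with increments distributed as $Y=X-\delta\tau$.

*Step 1: $S_k\to-\infty$ almost surely.* This is immediate if $\mathrm E[\tau]<\infty$. Otherwise we use Erickson's theorem [7]: if $\mathrm E[Y^-]=\infty$ and
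$$\int_{(0,\infty)}\frac{x}{\mathrm E[Y^-\wedge x]}\,\Pr[Y\in dx]<\infty, \tag{11}$$
then $S_k/k\to-\infty$ almost surely.

Put $Z=(X-\delta\tau/2)^+$ and $R=R_{s,\delta/2}$. Since $b=R$ is not counted in the definition of $R$, Condition 5 gives $Z\le1/\epsilon_R\le K(1/\epsilon_0+R)$. Thus $\mathrm E[V(Z)]<\infty$. Now $(Z\wedge x)/M(x)\le V(Z)$ and $M(x)\to\infty$, so dominated convergence yields
$$\mathrm E[Z\wedge x]=o(M(x)). \tag{12}$$
From $\delta\tau/2\le Z+Y^-$ we obtain $\mathrm E[Y^-\wedge x]\ge(\delta/2-o(1))M(x)$. Hence $\mathrm E[Y^-]=\infty$, and the integrand in (11), which is nondecreasing, is $O(V(x))$. As $Y^+\le Z$, (11) holds.

*Step 2: the height of an excursion.* Let $\nu=\min\{k\ge1:S_k\le0\}$ and $G=\max_{0\le k<\nu}S_k$. Because the walk drifts to $-\infty$, we have $\mathrm E[\nu]<\infty$ [3, Sec. VIII.2] and $\psi(x)=\Pr[\sup_kS_k>x]\to0$.

Suppose that $G>3x$ and that no increment up to time $\nu$ exceeds $x$. Then the walk first passes $x$ before time $\nu$, at a height of at most $2x$, and later rises by more than $x$. Wald's identity and the strong Markov property give
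$$\Pr[G>3x]\le\mathrm E[\nu]\Pr[Y>x]+\psi(x)\Pr[G>x]. \tag{13}$$
The same inequality holds for each truncation $G_\ell=G\wedge\ell$.

Let $Q(y)=\#\{n:\epsilon_ny>\delta\}$ and $v_n=V(n+1)-V(n)\ge0$. Define
$$f(y)=V(Q(y))=\sum_{n\ge0}v_nI_{y>\delta/\epsilon_n}.$$
Since $Q(Y)\le R_{s,\delta}$, we have $\mathrm E[f(Y)]<\infty$. Condition 5 gives $Q(3y)\le K^2\max(Q(y),1)$, so $f(3y)\le K^2(f(y)+1)$.

Choose $n_0$ with $\psi(\delta/\epsilon_{n_0})\le1/(2K^2)$. Apply (13) to $G_\ell$ at $x=\delta/\epsilon_n$, multiply by $v_n$, and sum over $n$. This gives
$$\frac{\mathrm E[f(G_\ell)]}{K^2}-1\le\mathrm E[f(G_\ell/3)]\le\mathrm E[\nu]\,\mathrm E[f(Y)]+V(n_0)+\frac{\mathrm E[f(G_\ell)]}{2K^2}.$$
Rearranging and letting $\ell\to\infty$ shows that $\mathrm E[V(Q(G))]<\infty$.

*Step 3: verification of (9).* The weak descending ladder epochs of $\{S_k\}$ group the cycles into i.i.d. excursions. Each excursion is at least as long as its first cycle, so the analogue of $V$ for excursions is at most $V$. Apply Lemma 1 to the excursions with $\rho=Q(G)$, and to the cycles with $\rho=R_{s,\delta}$. Almost surely, for all sufficiently late excursions and cycles:

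- an excursion that starts at step $b$ has height at most $\delta/\epsilon_b$;
- an interval $[i,j)$ within one cycle has $A_\delta(i,j)\le\delta/\epsilon_i$.

A late interval $[n,m)$ consists of at most two partial cycles and a run of complete cycles. The latter contributes $S_l-S_k\le S_l-\min_{i\le l}S_i$ for some $k\le l$. This is at most the height of a late excursion that starts no later than $m$. Hence $A_\delta(n,m)\le3\delta/\epsilon_m$ for all $m\ge n$ and all large $n$.

This holds simultaneously for all rational $\delta\in(0,1]$. Since $A_\delta$ decreases in $\delta$, (9) follows. □

### 5.2. Examples

In this subsection $\epsilon_n=(n+1)^{-\alpha}$ with $0<\alpha\le1$.

**The guarantee of [8].** We always have $V(R_{s,\delta})\le R_{s,\delta}\le(\tau/\delta)^{1/\alpha}$. So $\mathrm E[\tau^{1/\alpha}]<\infty$ and $\mathrm E[X(s)]=0$ suffice for every $\alpha\in(0,1]$.

The possibly nonmonotone steps of [8], with $\tilde\epsilon_n=O(\epsilon_n)$ and $\tilde\epsilon_{n+1}-\tilde\epsilon_n=O(\tilde\epsilon_n^2)$, are covered as well. On a late interval $[n,m)$ of $\tilde\epsilon$-mass at most 1, the variation of $\log\tilde\epsilon_i$ is $O(1)$. Hence $m-n=O(1/\tilde\epsilon_n)$, and the variation of $\tilde\epsilon_i$ is $O(\tilde\epsilon_n)$. By (10) for all strata,
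$$\Big|\sum_{n\le i<l}\xi_i\Big|\le q\delta(l-n)+o(1/\tilde\epsilon_n)$$
uniformly in $l\ge n$. Summation by parts gives $\sum_{n\le i<m}\tilde\epsilon_i\xi_i=O(\delta)+o(1)$, as required.

**Dwell schemes.** Here $\max_sR_{s,\delta}\ge\lfloor\tau^{1/\alpha}\rfloor\ge\tau$ for small $\delta$. Thus (a) implies $\mathrm E[V(\tau)]<\infty$. This forces $\mathrm E[\tau]<\infty$, since otherwise the argument for (12) would give $M(x)=o(M(x))$. Then $V(x)\ge x/\mathrm E[\tau]$, and so $\mathrm E[\tau^{1/\alpha}]<\infty$. For dwell schemes, therefore, the moment condition cannot be removed without changing the step sizes, as we did in Sec. 4.

**Stalls between long sweeps.** Let the weights be equal. Suppose that a cycle consists of $B$ steps on stratum 1, followed by $T\ge1$ round-robin sweeps through all strata. Assume that $\Pr[T>x]\asymp x^{-a}$ and $\Pr[B>x]\asymp x^{-b}$ with $0<a<b<1$, so that both parts have infinite mean.

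Then $V(x)\asymp x^a$ and $R_{s,\delta}=O((B+1)^{1/\alpha})$. Moreover, $R_{1,\delta}\ge\lfloor B^{1/\alpha}\rfloor$ for small $\delta$. The test reduces to $\mathrm E[B^{a/\alpha}]<\infty$. Hence SSGD converges for all losses if and only if $\alpha>a/b$.

## 6. Conclusions

SSGD needs no moment condition on its regeneration cycles. Correct expected visit frequencies suffice once the step sizes are matched to the tail of the cycle length, and for heavy-tailed dwell schemes the required decay is sharp. For polynomial step sizes, an integral test on a single cycle decides convergence.

We have not determined the exact boundary for step sizes $o(1/n)$ outside the setting of Theorem 3. For example, when $\bar F(x)\asymp1/x$, Theorem 2 gives a sufficient condition that we do not claim is necessary.

## A. Proof of Theorem 1

We follow the ODE method [11, 12]. Fix a sample path on which $\{e_n\}$ averages out.

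**Part (a).** The projection clips each coordinate separately. A clipped scalar recursion $x_{i+1}=\Pi(x_i+y_i)$ satisfies
$$|x_m-x_n|\le\max_{n\le i<m}|y_i+\cdots+y_{m-1}|.$$
Indeed, if $x_m>x_n$, take the last $i\in[n,m)$ with $x_i\le x_n$. No upward clipping occurs between $i$ and $m$, and the bound follows. The other case is symmetric. Since the stratum gradients are bounded,
$$|\theta_m-\theta_n|\le C(t_m-t_n)+o(1) \tag{14}$$
as $n\to\infty$, uniformly over intervals of bounded mass.

The sequence $L'_{\gamma_n}(\theta_n)-L'(\theta_n)=\sum_s\xi_n(s)L_s'(\theta_n)$ also averages out. To see this, cut a late interval of mass at most 1 into at most $2/c+1$ pieces of mass at most $c$, and freeze $\theta$ on each piece. The frozen sums tend to zero. By (14) and uniform continuity, the error from freezing vanishes as $n\to\infty$ and then $c\to0$.

By (14) and the Arzelà–Ascoli argument, any sequence of shifted paths has a subsequence that converges locally uniformly to a Lipschitz path $x:\mathbb R\to H$. The accumulated projection corrections converge to the Lipschitz function
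$$z(t)=x(t)-x(0)+\int_0^tL'(x(u))\,du.$$
A coordinate of $z$ is locally nonincreasing wherever that coordinate of $x$ is above its lower bound. It is locally nondecreasing wherever that coordinate is below its upper bound. Thus $\dot z\in-\mathcal N_H(x)$ almost everywhere, and $x$ solves the projected ODE.

A coordinate of $x$ at a bound has derivative zero whenever the derivative exists. Hence $\langle\dot z,\dot x\rangle=0$ almost everywhere, and
$$\frac d{dt}L(x(t))=-|\dot x(t)|^2\quad\text{almost everywhere.} \tag{15}$$

Now suppose that the stationary values have empty interior and that $L(\theta_n)$ does not converge. Choose $c<c'$ strictly between its lower and upper limits, with $c$ not a stationary value. There are $m_j>n_j\to\infty$ such that
$$L(\theta_{n_j})\le c<L(\theta_n)\quad(n_j<n\le m_j),\qquad L(\theta_{m_j})>c'.$$
By (14), $L(\theta_{n_j})\to c$ and $t_{m_j}-t_{n_j}$ is bounded away from zero. A limit $x$ of the paths shifted by $t_{n_j}$ therefore has $L(x(0))=c$ and $L(x(t))\ge c$ for small $t>0$. By (15), $x$ is constant for these $t$. So $x(0)$ is stationary, contrary to the choice of $c$.

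Thus $L(\theta_n)$ converges, and $L$ is constant along every limit path. By (15), every limit path is constant, so every limit point of $\{\theta_n\}$ is stationary.

**Part (b).** Let $\theta_n\to\theta^*$ as in the statement. The projection is eventually inactive, so $L'_{\gamma_n}(\theta_n)+e_n$ averages out. By continuity and Condition 3, so does $L'_{\gamma_n}(\theta^*)$. Since $L'(\theta^*)=0$, this sequence equals $\sum_s\xi_n(s)L_s'(\theta^*)$.

By affine independence, the linear map $v\mapsto\sum_sv_sL_s'(\theta^*)$ is injective on $\{v:\sum_sv_s=0\}$. Hence each $\{\xi_n(s)\}$ averages out. □
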